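# The Bias of the Extracted Jointly Correlated MIMO Model for Large Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—Free deterministic equivalents for the jointly correlated MIMO model are applied to a physical channel after an extraction step, which takes the eigenvectors of the one-sided correlation matrices as bases. This paper asks whether that step preserves the ergodic mutual information. Rayleigh fading and white inputs are considered. For a single link of any size and covariance, extraction never decreases the free deterministic equivalent. We then consider uniform linear arrays that grow proportionally, with $C^2$ angular power spectra whose marginals have nonzero slope almost everywhere that they are positive. For a single link, we give a necessary and sufficient condition for the bias per antenna to vanish. It fails for generic positive spectra outside a discrete set of SNRs, and two scattering clusters can cause overestimation by an arbitrarily large factor. The proof rests on a description of the bulk eigenvectors of Toeplitz matrices whose symbols have several peaks. For a multiple access channel with unimodal marginals, we compute the limiting bias and show that it can have either sign.

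## I. Introduction

The jointly correlated model of Weichselberger *et al.* [2] is widely used for massive multiple-input multiple-output (MIMO) systems, because the Kronecker model loses accuracy as the arrays grow. In [1], Lu, Gao and Xiao derived a free deterministic equivalent for a multiple access channel (MAC) with jointly correlated links. To apply it to a geometric channel, they diagonalize the two one-sided correlation matrices of each link and measure the power coupled between the eigenvectors [1, Sec. IV-A]. They assume that the resulting model approximates the channel well. We ask whether this assumption becomes exact for large arrays.

For uniform linear arrays (ULAs) a positive answer seems likely. The correlation matrices are Toeplitz, and their eigenvector matrices are commonly identified with discrete Fourier transform (DFT) matrices in the limit [1, Sec. III-B]. DFT bases give the virtual channel representation [3], which is known to yield the correct limiting spectrum [4].

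The related literature falls into two groups. The first compares channel models. Measurements with small arrays support the mutual information predicted by the jointly correlated model [5]. The bias of the Kronecker model is analyzed in [6], [7], and recent work on separable approximations takes the jointly correlated model as the reference [8], [9]. We know of no analysis of the bias of that reference itself.

The second group concerns eigenvectors of Hermitian Toeplitz matrices. Their Fourier transforms concentrate on level sets of the symbol [10]. Individual asymptotics are known for symbols with a single peak [11], and for the extreme eigenvectors of symbols with several maxima [12]. Our question depends on how a bulk eigenvector divides its power among the points of a level set when there are several peaks.

Under the regularity assumption of Section II-B, we obtain the following results for Rayleigh fading and white inputs.

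- An eigenvector at a regular level with $2m$ preimages keeps power in at least $m+1$ of these directions. Under a nonresonance condition, we find the limiting law of the power split (Theorem 2).
- For a single link, extraction can only increase the free deterministic equivalent (Theorem 1). We determine exactly when the bias of the mutual information per antenna vanishes. For generic positive spectra it does not, except at a discrete set of SNRs (Theorem 3).
- For a MAC with unimodal marginals, extraction replaces each angular spectrum by an explicit folded spectrum (Theorem 4).

Thus the eigenbasis model, usually viewed as a refinement of the virtual representation, can be inconsistent where the latter is consistent. This does not affect the formulas of [1] for channels that are jointly correlated. Nor does it contradict the simulations there, in which users have few antennas.

Section II contains the preliminaries and the problem formulation, Section III the main results, and Section IV three examples. Section V concludes, and the longer proofs are in Appendices A to E.

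*Notations:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, the measures $d\omega$ and $d\nu$ have total mass one. A vector $u\in\mathbb C^N$ is identified with the polynomial $\sum_{n<N}u_nz^n$, where $z=e^{i\omega}$. The Toeplitz matrix $T_N(a)$ is defined by $u^HT_N(a)u=\int a|u|^2d\omega$. For a kernel $s$, we write $sb=\int s(\cdot,\nu)b(\nu)d\nu$ and $s^Ta=\int s(\omega,\cdot)a(\omega)d\omega$. For a unitary $U$, $\mathcal P_U$ is the orthogonal projection onto the matrices that are diagonal in the basis $U$. Finally, $\mu(a)=\int a\,d\mu$ and $\chi(t)=t-1-\log t$.

## II. Preliminaries and Problem Formulation

### A. Free Deterministic Equivalent

Let $H$ be a zero-mean circularly symmetric Gaussian $N\times M$ matrix, and let $\rho>0$ be the SNR parameter. Define
$$\mathcal I=\mathbb E\log\det(I+\rho HH^H),\qquad \tilde\eta(B)=\mathbb E\,HBH^H,\qquad \eta(A)=\mathbb E\,H^HAH.$$
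The free deterministic equivalent of $\mathcal I$ is
$$\mathcal V=-\log\det A_\star-\log\det B_\star-\rho\operatorname{tr}(A_\star\tilde\eta(B_\star)),$$
where
$$A_\star^{-1}=I+\rho\tilde\eta(B_\star),\qquad B_\star^{-1}=I+\rho\eta(A_\star).\tag{1}$$
For jointly correlated links, these are the formulas of [1, Theorems 2 and 3] without line of sight.

For a positive linear map $\eta_0$ on a unital $C^*$-algebra, the equation $W^{-1}=1+\eta_0(W)$ has a unique positive invertible solution [13, Theorem 2.1]. This covers (1) and the scalar systems below.

Let $\kappa\ge\max(\|\tilde\eta(I)\|,\|\eta(I)\|)$ and $\delta=1/(1+\rho\kappa)$. A pair $(A,B)$ is *admissible* if both matrices lie between $\delta I$ and $I$. The solution of (1) is admissible. For positive definite $A$ and $B$, put
$$\Phi(A,B)=\rho\operatorname{tr}(A\tilde\eta(B))+\operatorname{tr}\chi(A)+\operatorname{tr}\chi(B),$$
and define the residuals $E_1=A^{-1}-I-\rho\tilde\eta(B)$ and $E_2=B^{-1}-I-\rho\eta(A)$.

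**Lemma 1.** *We have $\mathcal V=\Phi(A_\star,B_\star)=\min\Phi$. For an admissible pair, let $d^2=\|A-A_\star\|_F^2+\|B-B_\star\|_F^2$ and $r^2=\|E_1\|_F^2+\|E_2\|_F^2$. Then*
$$\tfrac12\delta^3d^2\le\Phi(A,B)-\mathcal V\le\tfrac12\delta^{-5}d^2,\qquad d\le2\delta^{-4}r.$$

**Lemma 2.** *If $N=O(M)$ and the covariance of $\operatorname{vec}H$ has norm $O(1/M)$, then $\mathcal I-\mathcal V=O(1)$ for fixed $\rho$.*

*Proof:* Both lemmas are proved in Appendix A. ∎

Variational principles like Lemma 1 appear in [14]–[16], and Lemma 2 is an application of the Gaussian method [17].

### B. Channel Model

As in [1], there are $L$ antenna sets and $K$ users. The blocks $H_{lk}$ of $H$ are independent and have size $N_l\times M_k$. All arrays are ULAs, and link $(l,k)$ has an angular power spectrum $S_{lk}\ge0$ on $\mathbb T^2$:
$$\mathbb E\,[H_{lk}]_{nj}\overline{[H_{lk}]_{n'j'}}=\frac1M\iint S_{lk}(\omega,\nu)\,e^{-i(n-n')\omega+i(j-j')\nu}\,d\omega\,d\nu.$$
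In terms of the marginals $f_{lk}=S_{lk}1$ and $g_{lk}=S_{lk}^T1$,
$$\mathbb E H_{lk}H_{lk}^H=\tfrac{M_k}MT_{N_l}(f_{lk}),\qquad \mathbb E H_{lk}^HH_{lk}=\tfrac{N_l}MT_{M_k}(g_{lk}).\tag{2}$$
Limits are taken as $M\to\infty$ with $L,K,\rho$ fixed, $N_l/M\to\alpha_l>0$ and $M_k/M\to\beta_k>0$.

**Assumption 1.** Each $S_{lk}$ is $C^2$. Each marginal has nonzero derivative almost everywhere on the set where it is positive.

A value of a marginal $f$ is a *regular level* if $f'\ne0$ at all its preimages. We call $f$ *unimodal* if every regular level has exactly two preimages.

For bounded kernels $s=(s_{lk})$ with $s_{lk}\ge0$, define
$$\mathcal J[s]=\min_{a_l,b_k>0}\ \rho\sum_{l,k}\alpha_l\beta_k\int a_l\,s_{lk}b_k+\sum_l\alpha_l\int\chi(a_l)+\sum_k\beta_k\int\chi(b_k).\tag{3}$$
The objective is convex in $(\log a_l,\log b_k)$, so the minimum is attained at the solution of
$$1/a_l=1+\rho\sum_k\beta_ks_{lk}b_k,\qquad 1/b_k=1+\rho\sum_l\alpha_ls_{lk}^Ta_l.\tag{4}$$
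Link indices are dropped when only one link is discussed.

### C. Problem Formulation

For each link, let $U=(u_i)$ and $V=(v_j)$ be any orthonormal eigenbases of $\mathbb EHH^H$ and $\mathbb EH^HH$. The *extracted link* is
$$\widehat H=\sum_{i,j}\sqrt{G_{ij}}\,W_{ij}\,u_iv_j^H,\qquad G_{ij}=\mathbb E|u_i^HHv_j|^2,$$
where the $W_{ij}$ are independent standard complex Gaussians. This is the procedure of [1, Sec. IV-A] with exact expectations. The correlation maps of $\widehat H$ are $\mathcal P_U\tilde\eta\mathcal P_V$ and $\mathcal P_V\eta\mathcal P_U$.

Hats denote quantities of the extracted model. We study the bias per antenna,
$$\Delta_M=(\widehat{\mathcal I}-\mathcal I)/M.$$
Both covariances have norm at most $\max_{l,k}\|S_{lk}\|_\infty/M$. By Lemma 2,
$$\Delta_M=(\widehat{\mathcal V}-\mathcal V)/M+o(1).\tag{5}$$

## III. Main Results

### A. Bias for Arrays of Any Size

**Theorem 1.** *Let $L=K=1$, and let $H$ have an arbitrary covariance. Put $d_0^2=\|A_\star-\mathcal P_UA_\star\|_F^2+\|B_\star-\mathcal P_VB_\star\|_F^2$. Then*
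$$\tfrac12\delta^3d_0^2\le\widehat{\mathcal V}-\mathcal V\le\tfrac12\delta^{-5}d_0^2.$$

*Proof:* The functionals $\widehat\Phi$ and $\Phi$ agree on pairs that are diagonal in $(U,V)$. The solution of (1) for $\widehat H$ is such a pair, and it is admissible. Hence $\widehat{\mathcal V}$ is the minimum of $\Phi$ over diagonal pairs. Lemma 1 applied to this minimizer gives the lower bound. Applied to $(\mathcal P_UA_\star,\mathcal P_VB_\star)$, it gives the upper bound. ∎

### B. Eigenvectors of the One-sided Correlation Matrices

The *profile* of a unit vector $u$ is the probability measure $|u|^2d\omega$, which is its beam pattern. Let $\mu_1,\dots,\mu_N$ be the profiles of an orthonormal eigenbasis of $T_N(f)$, and let $\Lambda_N=\frac1N\sum_i\delta_{\mu_i}$. Weak topologies are used throughout, so profiles and their laws both range over compact spaces.

A regular level $\lambda$ has an even number of preimages $\omega_1,\dots,\omega_{2m}$. Put $z_j=e^{i\omega_j}$ and $\Pi(z)=\prod_j(z-z_j)$. For a nonzero polynomial $p$ of degree less than $m$, define the probability measure
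$$\mu_{\lambda,p}\ \propto\ \sum_{j=1}^{2m}\frac{|p(z_j)|^2}{|\Pi'(z_j)|\,|f'(\omega_j)|}\,\delta_{\omega_j}.\tag{6}$$

We define a measure $\Lambda_f$ on profiles in three steps.

1. Draw $\omega$ according to $d\omega$ restricted to $\{f>0\}$, and let $\lambda=f(\omega)$.
2. Attach independent uniform phases $\phi_j$ to the other $2m-1$ preimages of $\lambda$.
3. Choose $p\ne0$ with $e^{-i\phi_j}p(z_j)$ real at these points, and output $\mu_{\lambda,p}$.

Appendix C shows that $p$ is almost surely unique up to a real factor.

We call $f$ *nonresonant* if, at almost every regular level, $\sum_jk_j/f'(\omega_j)\ne0$ for every nonzero integer vector $k$ with $\sum_jk_j=0$. Unimodal marginals are nonresonant, since their two slopes have opposite signs.

**Theorem 2.** *Let $f$ be a marginal satisfying Assumption 1.*

*(a) Suppose that, along a sequence $N\to\infty$, eigenvalues of $T_N(f)$ tend to a regular level $\lambda$ and the profiles of associated eigenvectors tend to $\mu$. Then $\mu=\mu_{\lambda,p}$ for some $p$. In particular, $\mu$ has at least $m+1$ atoms.*

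*(b) If $f$ is nonresonant, every limit point of $\Lambda_N$ coincides with $\Lambda_f$ on $\{\mu:\mu(f)>0\}$.*

*Proof:* See Appendix C. ∎

**Remark 1.** A limit of profiles of DFT columns has one atom. Hence no sequence of eigenvectors as in (a) approaches DFT columns, although the DFT diagonalizes $T_N(f)$ up to a Frobenius error $o(\sqrt N)$. For $m=1$, (6) gives weights proportional to $1/|f'|$. For $m\ge2$, the weights also depend on $p$.

### C. Bias for Large Arrays

Call a function *$f$-balanced* if it is constant on $f^{-1}(\lambda)$ for every regular level $\lambda$.

**Theorem 3.** *Let $L=K=1$, let Assumption 1 hold, and let $(a_\star,b_\star)$ be the continuous solution of (4) with $s=S$.*

*(a) If $a_\star$ is $f$-balanced and $b_\star$ is $g$-balanced, then $\Delta_M\to0$. Otherwise, $\liminf\Delta_M>0$.*

*(b) Suppose that $Sg$ is not $f$-balanced or that $S^Tf$ is not $g$-balanced. Then $\liminf\Delta_M>0$ for all but finitely many $\rho$ in each bounded interval.*

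*(c) If $f$ and $g$ are nonresonant, then $\Delta_M\to\widehat{\mathcal J}-\mathcal J[S]$. Here $\widehat{\mathcal J}$ is given by (3), with the measures $\Lambda_f,\Lambda_g$ in place of $d\omega,d\nu$ and with the kernel*
$$s(\mu,\mu')=\iint S\,d\mu\,d\mu'.\tag{7}$$

*Proof:* See Appendix D. ∎

**Remark 2.** The hypothesis of (b) is open and dense, in the $C^2$ topology, among positive spectra satisfying Assumption 1. It is open because a regular level and its preimages persist under small perturbations. For density, add $\varepsilon\varphi(\omega)(g(\nu)-\int g)$ to $S$, where $\varphi$ is smooth, has mean zero, and separates two preimages of a regular level. The marginals do not change, while $Sg$ changes by $\varepsilon\varphi\operatorname{Var}(g)$.

**Remark 3.** The bias vanishes for separable spectra. It also vanishes when $S(-\omega,-\nu)=S(\omega,\nu)$ and both marginals are unimodal, because $a_\star$ and $b_\star$ are then even by uniqueness. A test with one symmetric cluster therefore does not reveal the effect.

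### D. MIMO MAC with Distributed Antenna Sets

Let $\mathsf E_f$ denote conditional expectation given $f$ on $(\mathbb T,d\omega)$. On a regular level set, it averages with weights proportional to $1/|f'|$. The *folded spectrum* $\widehat S_{lk}$ is obtained from $S_{lk}$ by applying $\mathsf E_{f_{lk}}$ in $\omega$ and $\mathsf E_{g_{lk}}$ in $\nu$.

**Theorem 4.** *Let $L$ and $K$ be arbitrary, and let Assumption 1 hold.*

*(a) We have $\mathcal I/M\to\mathcal J[S]$. The model extracted with DFT bases in place of eigenbases has the same limit.*

*(b) If all marginals are unimodal, then $\widehat{\mathcal I}/M\to\mathcal J[\widehat S]$.*

*Proof:* See Appendix E. ∎

For one link, part (a) is essentially known [4]. It is included for comparison with (b).

## IV. Examples

### A. Overestimation by an Arbitrary Factor

Let $L=K=1$, $N=M$ and $0<\varepsilon<1/4$. Split $\mathbb T$ into two arcs, of measures $1-\varepsilon$ and $\varepsilon$. Let $\psi_1$ and $\psi_2$ be the probability densities obtained by scaling one arch of $\sin^4$ to these arcs, and set
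$$S(\omega,\nu)=\psi_1(\omega)\psi_2(\nu)+\psi_2(\omega)\psi_1(\nu).$$
Each cluster is wide at one end of the link and narrow at the other, as with scatterers local to each terminal. We show that, for $\rho\ge1$,
$$\lim\mathcal I/M\le2\varepsilon\log\rho+2,\qquad \liminf\widehat{\mathcal I}/M\ge(1-2\varepsilon)\log\rho-C_\varepsilon.\tag{8}$$
The ratio of the two can therefore be made arbitrarily large.

For the first bound, test (3) with $a=b=1$ on the wide arc and $a=b=1/\rho$ on the narrow arc.

For the second, note that $f=g=\psi_1+\psi_2$. Each regular level below $\max\psi_1$ has two preimages in each arc. By Theorem 2(a), a limiting profile at such a level has at least three atoms, so it charges both arcs. By property (P) in Appendix B, these profiles have mass at least $1-\varepsilon$ under every limit point of $\Lambda_N$.

The limit points form a compact set. Hence there is one $t>0$ such that all of them, at both link ends, give mass greater than $w=1-2\varepsilon$ to the open set
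$$\Omega=\{\mu:\mu(\psi_1)>t,\ \mu(\psi_2)>t\}.$$
On $\Omega\times\Omega$, the kernel (7) is at least $2t^2$.

Now use the subsequential limit (14) of Appendix D. Its minimizers satisfy $a,b\le1$. Let $x$ be the product of their geometric means on $\Omega$. Jensen's inequality bounds the limit below by $2\rho t^2w^2x-w\log x-2$. Minimizing over $x$ proves (8).

### B. A Bias at Every SNR

Let
$$S=1+c_1\cos\omega+c_2\cos\nu+c_3\sin\omega\cos\nu,$$
where the $c_i$ are nonzero and $\sum|c_i|<1$. Both marginals are unimodal, and folding deletes the last term.

Suppose that $a_\star$ were $f$-balanced, that is, even. The first equation of (4) would give $\int b_\star\cos\nu=0$. The second would make $b_\star$ strictly monotone in $\cos\nu$, which is a contradiction. By Theorem 3, the limiting bias is positive for every $\rho>0$.

Stationarity in (3) and the expansion (13) give
$$\frac{\partial\mathcal J}{\partial c_3}=\rho\alpha\int a_\star\sin\omega\int b_\star\cos\nu=-\frac{\alpha^3c_2^2c_3}{8}\rho^4+O(\rho^5).$$
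Hence $\lim\Delta_M=\alpha^3c_2^2c_3^2\rho^4/16+O(\rho^5)$.

### C. Two Users

Keep this spectrum for user 1. Give user 2 the separable spectrum $(1+c_4\sin\omega)(1+c_2\cos\nu)$, with $0<|c_4|<1$, which folding leaves unchanged. Equation (4) now gives
$$\int a\sin\omega=-\rho\beta_2c_4/2+O(\rho^2),\qquad \int b_1\cos\nu=-\rho\alpha c_2/2+O(\rho^2).$$
The same differentiation and Theorem 4 yield
$$\lim\Delta_M=-\alpha^2\beta_1\beta_2c_2c_3c_4\,\rho^3/4+O(\rho^4).$$
In a MAC, the bias can thus have either sign.

## V. Conclusion

For Rayleigh channels between large ULAs, the eigenvectors used in the extraction mix directions of equal marginal power. For a regular single link, we determined exactly when this biases the mutual information per antenna. For a MAC with unimodal marginals, we computed the limiting bias. Using DFT bases, or solving (1) with the correlation maps of the channel itself, removes the bias. Line-of-sight components, optimized inputs and planar arrays were not treated.

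## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* By (1),
$$\operatorname{tr}(I-A_\star)=\operatorname{tr}(I-B_\star)=\rho\operatorname{tr}(A_\star\tilde\eta(B_\star)),$$
so $\Phi(A_\star,B_\star)=\mathcal V$.

For two positive definite pairs $(A,B)$ and $(A',B')$, take spectral decompositions
$$A^{-1/2}A'A^{-1/2}=\sum_ix_i\xi_i\xi_i^H,\qquad B^{-1/2}B'B^{-1/2}=\sum_jy_j\zeta_j\zeta_j^H.$$
Put
$$\pi_{ij}=\rho\,\mathbb E|\xi_i^HA^{1/2}HB^{1/2}\zeta_j|^2,\qquad \sigma_i=\xi_i^HA\xi_i,\qquad e_i=\xi_i^HA^{1/2}E_1A^{1/2}\xi_i.$$
Define $\tilde\sigma_j,\tilde e_j$ likewise from $B,E_2,\zeta_j$. Then $\sum_j\pi_{ij}+\sigma_i+e_i=1$ and $\sum_i\pi_{ij}+\tilde\sigma_j+\tilde e_j=1$. Inserting these sums as coefficients of $\log x_i$ and $\log y_j$ gives
$$\begin{aligned}\Phi(A',B')-\Phi(A,B)={}&\sum_{i,j}\pi_{ij}\chi(x_iy_j)+\sum_i[\sigma_i\chi(x_i)-e_i\log x_i]\\&+\sum_j[\tilde\sigma_j\chi(y_j)-\tilde e_j\log y_j].\end{aligned}\tag{9}$$
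If $(A,B)$ solves (1), the residual terms vanish. This proves minimality.

Now let one pair be the solution and the other be admissible. Then $x_i,y_j\in[\delta,1/\delta]$. On this interval,
$$\tfrac12\delta^2(x-1)^2\le\chi(x)\le\tfrac12\delta^{-2}(x-1)^2,\qquad|\log x|\le|x-1|/\delta.$$
Moreover, $D^2=\sum(x_i-1)^2+\sum(y_j-1)^2$ satisfies $d\le D\le d/\delta$.

If $(A,B)$ is the solution, (9) is at least $\delta^3D^2/2$. Since $\chi(xy)=\chi(x)+\chi(y)+(x-1)(y-1)$, it is also at most $(\delta^{-2}+1-\delta)D^2/2\le\delta^{-3}D^2/2$.

If $(A',B')$ is the solution, (9) gives $0\ge\delta^3D^2/2-rD/\delta$. This proves the last bound. ∎

*Lemma 2.* Write $H=\sum_n\gamma_nZ_n$, with independent standard complex Gaussians $\gamma_n$ and at most $NM$ orthogonal matrices satisfying $\|Z_n\|_F^2=O(1/M)$. The covariance bound gives $\kappa=O(1)$. As linear operators, $\eta$ and $\tilde\eta$ have squared Hilbert–Schmidt norm $\sum\|Z_n\|_F^4=O(1)$.

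Let $R=(I+\rho HH^H)^{-1}$ and $\tilde R=(I+\rho H^HH)^{-1}$. By Jensen's inequality, $(A,B)=(\mathbb ER,\mathbb E\tilde R)$ is admissible. Since $\partial(H^HR)/\partial\bar\gamma_n=\tilde RZ_n^HR$, integration by parts gives $I=A+\rho\mathbb E[\tilde\eta(\tilde R)R]$. Thus
$$E_1=\rho\,\mathbb E[\tilde\eta(\tilde R-B)R]A^{-1}.$$

The map $H\mapsto\tilde R$ is $\sqrt\rho$-Lipschitz in Frobenius norm. By the Poincaré inequality, the covariance of $\operatorname{vec}\tilde R$ has norm $O(1/M)$. Hence $\mathbb E\|\tilde\eta(\tilde R-B)\|_F^2=O(1/M)$. The same argument applies to $E_2$, so $r=O(\rho M^{-1/2})$, uniformly for bounded $\rho$.

Lemma 1 now gives $\operatorname{tr}(A-A_\star)=O(\rho)$. Finally, $\rho\,\partial_\rho\mathcal I=\operatorname{tr}(I-A)$, while the minimum formula gives $\rho\,\partial_\rho\mathcal V=\operatorname{tr}(I-A_\star)$. Integrating from $\rho=0$ completes the proof. ∎

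## Appendix B: Prerequisites on Toeplitz Matrices

Write $A\simeq a$ if $\|A-T_N(a)\|_F^2=o(N)$. We use three elementary facts.

**(T1)** $N^{-1}\|T_N(a)\|_F^2$ is at most $\|a\|_2^2$ and converges to it. This follows by counting the entries on each diagonal.

**(T2)** For bounded $a,b$, we have $T_N(a)T_N(b)\simeq ab$. If $b$ is a trigonometric polynomial, the difference has $O(1)$ nonzero columns. The general case follows from (T1). Consequently, $\psi(T_N(a))\simeq\psi\circ a$ for real $a$ and continuous $\psi$.

**(T3)** If $B\simeq b$, the correlation map of link $(l,k)$ satisfies $\tilde\eta_{lk}(B)\simeq\beta_kS_{lk}b$. Similarly, $A\simeq a$ implies $\eta_{lk}(A)\simeq\alpha_lS_{lk}^Ta$.

To prove (T3), let $e(\nu)=(e^{-in\nu})_n$ and $\check B(\nu)=e(\nu)^HBe(\nu)/M_k$. Then $\tilde\eta_{lk}(B)=\frac{M_k}MT_{N_l}(S_{lk}\check B)$ and $\|\check B\|_2^2\le\|B\|_F^2/M_k$. For $B=T_{M_k}(b)$, the function $\check B$ is a Fejér mean of $b$, which converges to $b$ in $L^2$.

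**Lemma 3.** *Consider independent Gaussian links with $\kappa=O(1)$. Suppose that there are bounded kernels $s_{lk}\ge0$ such that, for all bounded real $a,b$,*
$$\tilde\eta_{lk}(T_{M_k}(b))\simeq\beta_ks_{lk}b,\qquad\eta_{lk}(T_{N_l}(a))\simeq\alpha_ls_{lk}^Ta.$$
*Then $\mathcal V/M\to\mathcal J[s]$. Moreover, the diagonal blocks of $A_\star$ and $B_\star$ are $\simeq$ the solutions $a_l$ and $b_k$ of (4).*

*Proof:* The block diagonal pair with blocks $T_{N_l}(a_l)$ and $T_{M_k}(b_k)$ is admissible after enlarging $\kappa$. By (T2), it has $r^2=o(M)$ and $\Phi/M\to\mathcal J[s]$. Apply Lemma 1. ∎

Next, orthonormality gives $N^{-1}\sum_i\mu_i=d\omega$. Together with (T1), this shows that for continuous real $a$,
$$\frac1N\|T_N(a)-\mathcal P_UT_N(a)\|_F^2=\int\operatorname{Var}_\mu(a)\,d\Lambda_N(\mu)+o(1).\tag{10}$$
The left side is zero for $a=f$. Every limit point $\Lambda$ of $\Lambda_N$ therefore has the following property.

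**(P)** We have $\int\mu\,d\Lambda=d\omega$, and $f$ is constant on the support of each $\mu\in\operatorname{supp}\Lambda$. Thus $\mu(f)$ has the same law under $\Lambda$ as $f$ has under $d\omega$.

Under Assumption 1, this law is absolutely continuous on $(0,\infty)$. By Sard's theorem, $\mu(f)$ is almost surely zero or a regular level.

## Appendix C: Proof of Theorem 2

Dividing out the zeros of $f-\lambda$ follows the single-peak analysis [11]. Averaging over a torus of phases is an idea from quantum graphs [18], [19].

Fix a compact interval $\Gamma$ of regular levels, with continuous branches $\omega_j(\lambda)$. All estimates are uniform on $\Gamma$. The letters $p,q$ denote polynomials of degree less than $m$.

*Step 1: Factorization.* The quotient of $f-\lambda$ by $\prod_j2\sin\frac{\omega-\omega_j}2$ has no zeros and depends continuously on $\lambda$ in $C^1(\mathbb T)$. Splitting the Fourier series of the logarithm of its modulus gives
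$$f-\lambda=\gamma z^{-m}\Pi|h|^2,\qquad f'(\omega_j)=i\gamma z_j^{1-m}\Pi'(z_j)|h(z_j)|^2,\tag{11}$$
with $|\gamma|=1$. Both $h$ and $1/h$ have only nonnegative Fourier modes, and they depend continuously on $\lambda$ in the Sobolev algebra $W^{1,2}(\mathbb T)$. Hence the coefficients of $1/h$ beyond degree $n$ have $\ell^2$ norm $O(1/n)$ and $\ell^1$ norm $O(n^{-1/2})$. Let $y$ be the truncation of $1/h$ at degree $N$.

Let $P_0$ be the orthogonal projection onto $\mathcal W_0=\operatorname{span}\{z^m,\dots,z^{N+m-1}\}$. By (11),
$$\|(T_N(f)-\lambda)u\|=\|P_0(|h|^2\Pi u)\|_2.$$
On the unit circle, define
$$w_{p,q}=py-z^{N+2m-1}\overline{qy}.$$
Its lowest $m$ coefficients determine $p$, and its highest $m$ determine $q$, through invertible triangular systems. Thus every polynomial of degree less than $N+2m$ is uniquely $w_{p,q}+w_0$ with $w_0\in\mathcal W_0$.

Since $P_0(p\bar h-z^{N+2m-1}\bar qh)=0$, we have
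$$\|P_0(|h|^2w_{p,q})\|_2\le C(\|p\|_2+\|q\|_2)/N.$$

*Step 2: Proof of (a).* Let $u$ be an eigenvector with eigenvalue $\lambda_N\in\Gamma$, and write $\Pi u=w=w_{p,q}+w_0$. Pairing $P_0(|h|^2w)=0$ with $w_0$ gives $\|w_0\|_2\le C(\|p\|_2+\|q\|_2)/N$. We may therefore scale $u$ so that $\|p\|_2+\|q\|_2=1$. The coefficients of $w_0$ then have $\ell^1$ norm $O(N^{-1/2})$.

Define $\phi^N(\lambda)\in\Theta=(\mathbb R/\pi\mathbb Z)^{2m}$ by
$$\phi_j^N=\tfrac12(N+2m-1)\omega_j+\arg h(z_j).$$
Pass to a subsequence along which $p$, $q$ and $\phi^N(\lambda_N)$ converge. Since $w(z_j)=0$, their limits satisfy
$$p(z_j)=e^{2i\phi_j}\overline{q(z_j)},\qquad j=1,\dots,2m.\tag{12}$$
In particular $p\ne0$, because otherwise $q$ would vanish too.

The partial fraction expansion of $1/\Pi$ gives
$$u_n=-\sum_j\frac{z_j^{-n-1}}{\Pi'(z_j)}\,w_{\le n}(z_j),$$
where $w_{\le n}$ is the truncation of $w$ at degree $n$. The $\ell^1$ estimates show that $w_{\le n}(z_j)$ is bounded. They also show that it equals $p(z_j)/h(z_j)+o(1)$ uniformly for $\sqrt N\le n\le N-\sqrt N$. Therefore
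$$u=\sum_jc_je(\omega_j)+o(\sqrt N),\qquad|c_j|^2=\frac{|p(z_j)|^2}{|\Pi'(z_j)h(z_j)|^2},$$
where the $\omega_j$ are taken at level $\lambda_N$.

The profiles of $e(\omega_j)/\sqrt N$ are Fejér kernels concentrating at distinct points. By (11), the limiting profile is (6). Since $p$ has at most $m-1$ zeros, (a) follows.

*Step 3: Construction of eigenvalues.* Let
$$\mathcal N(\lambda,\phi)=\{p:\ e^{-i\phi_j}p(z_j)\in\mathbb R\text{ for all }j\}.$$
Suppose that $\lambda_N\to\lambda\in\operatorname{int}\Gamma$, that $\phi^N(\lambda_N)\to\phi$, and that $\mathcal N(\lambda,\phi)=\mathbb Rp_0\ne\{0\}$. Then $w_{p_0,p_0}$, constructed at level $\lambda_N$, is $o(1)$ at every $z_j$.

The polynomial $N^{-1}\sum_{n<N}(z/z_j)^n$ equals $1$ at $z_j$ and is $O(1/N)$ at the other preimages. Subtracting a combination of these polynomials with coefficients $o(1)$ from $w_{p_0,p_0}$ therefore produces a multiple $\Pi u$ of $\Pi$. The correction has $L^2$ norm $o(N^{-1/2})$, and its coefficients have $\ell^1$ norm $o(1)$.

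The computation in Step 2 gives $\|u\|\ge c\sqrt N$, and Step 1 gives $\|(T_N(f)-\lambda_N)u\|=o(N^{-1/2})$. Hence $T_N(f)$ has an eigenvalue $\lambda_N+o(1/N)$.

The phases at this eigenvalue also tend to $\phi$. Equation (12) places both $p+q$ and $i(p-q)$ in $\mathcal N(\lambda,\phi)$, so $p\in\mathbb Cp_0$. The profile of any associated eigenvector thus tends to $\mu_{\lambda,p_0}$.

*Step 4: Geometry of the phases.* Fix $\lambda$. Let $\mathcal B\subset\Theta$ consist of those $\phi$ for which a nonzero element of $\mathcal N(\lambda,\phi)$ vanishes at some $z_j$. This includes every $\phi$ with $\dim\mathcal N\ge2$, because $p\mapsto e^{-i\phi_j}p(z_j)$ is a real-valued linear functional on $\mathcal N$.

Up to real scaling, a polynomial vanishing at exactly $k\ge1$ of the points has $2(m-k)-1$ parameters and leaves $k$ phases free. Thus $\mathcal B$ is a finite union of smooth images of manifolds of dimension at most $2m-2$.

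Put $v_j=1/(2f'(\omega_j))$. The dimension bound has two consequences.

- For almost every $\phi$, the segment $\phi+[0,1]v$ misses $\mathcal B$.
- Almost every choice of $2m-1$ phases lies outside the projection of $\mathcal B$. The corresponding $2m-1$ real equations in $2m$ unknowns then have a unique solution up to scale, and it vanishes at no $z_j$.

Write $\mathbb E_j$ for expectation over this solution when all phases except $\phi_j$ are independent and uniform.

Let $\mathbb P$ be the $(2m-1)$-dimensional manifold of polynomials vanishing at no $z_j$, modulo real factors. Let $\operatorname{Arg}:\mathbb P\to\Theta$ send $p$ to $(\arg p(z_j))_j$. Since $z^{m-1}\bar pq$ is a polynomial of degree at most $2m-2$, Lagrange interpolation gives
$$\sum_jz_j^{m-1}\overline{p(z_j)}\,q(z_j)/\Pi'(z_j)=0.$$
By (11), the vector with entries $|h(z_j)p(z_j)|^2/f'(\omega_j)$ is therefore orthogonal to the range of the differential of $\operatorname{Arg}$. The signed maximal minors $D_j$ of this differential form a multiple of that vector. Hence all products $v_jD_j$ have the same sign, and the map $(p,t)\mapsto\operatorname{Arg}p-tv$ has absolute Jacobian $\sum_j|v_jD_j|$.

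For a continuous function $F\ge0$ of the profile, set
$$Y(\lambda,\phi)=\sum_{(p,t)\in\mathbb P\times(0,1):\ \operatorname{Arg}p=\phi+tv}F(\mu_{\lambda,p}).$$
Apply the area formula first to this map, and then to $\operatorname{Arg}$ with coordinate $j$ omitted. This gives
$$\frac1{\pi^{2m}}\int_\Theta Y\,d\phi=\sum_j\frac{|v_j|}{\pi^{2m}}\int_{\mathbb P}F(\mu_{\lambda,p})|D_j|=\sum_j\frac{\mathbb E_jF(\mu_{\lambda,p})}{2\pi|f'(\omega_j)|}.$$

*Step 5: Proof of (b).* A common shift of all phases multiplies $\mathcal N$ by a unimodular constant. It preserves $\mathcal B$, $Y$ and the profiles, so we may work modulo such shifts. The characters of the quotient torus are $e^{2ik\cdot\phi}$ with $\sum k_j=0$.

For $k\ne0$, nonresonance says that $k\cdot\omega(\lambda)$ has nonzero derivative almost everywhere. Let $\lambda$ be uniform on $\Gamma$. By the Riemann–Lebesgue lemma, $(\lambda,\phi^N(\lambda))$ converges in law to the uniform distribution on the product of $\Gamma$ and the quotient torus.

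Let $Y_N(\lambda)$ be the sum of $F(\mu_i)$ over the eigenvalues in $(\lambda,\lambda+1/N)$. Then $\int_{\mathbb R}Y_N\,d\lambda=\int F\,d\Lambda_N$.

If $(\lambda_N,\phi^N(\lambda_N))\to(\lambda,\phi)$, then $\phi^N(\lambda_N+t/N)\to\phi+tv$. When the segment misses $\mathcal B$, distinct terms of $Y$ have distinct $t$, and Step 3 assigns distinct eigenvalues to them. Thus $\liminf Y_N(\lambda_N)\ge Y(\lambda,\phi)$. Skorokhod representation and Fatou's lemma give
$$\liminf\int_\Gamma Y_N\,d\lambda\ge\int_\Gamma\sum_j\frac{\mathbb E_jF(\mu_{\lambda,p})}{2\pi|f'(\omega_j)|}\,d\lambda.$$

Sum over nonoverlapping intervals that exhaust the regular levels, and substitute $\lambda=f(\omega)$. Every limit point then satisfies $\Lambda\ge\Lambda_f$. By (P), the two measures give the same mass to $\{\mu(f)>0\}$, so they agree there. ∎

## Appendix D: Proof of Theorem 3

*(a)* By (T3) and Lemma 3, $A_\star\simeq a_\star$, $B_\star\simeq b_\star$ and $\mathcal V/M\to\mathcal J[S]$. Consider a subsequence along which the empirical laws of the receive and transmit profiles tend to $\Lambda$ and $\Lambda'$. By (10),
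$$d_0^2/M\to\alpha\int\operatorname{Var}_\mu(a_\star)\,d\Lambda+\int\operatorname{Var}_\mu(b_\star)\,d\Lambda'.$$
In view of (5) and Theorem 1, it suffices to show that the first integral vanishes exactly when $a_\star$ is $f$-balanced, whatever the limit point. The second integral is treated in the same way.

On $\{f=0\}$ we have $a_\star=1$. If $a_\star$ is balanced, (P) therefore shows that the integral vanishes.

Conversely, suppose that it vanishes. By continuity, $a_\star$ is constant on the support of every $\mu\in\operatorname{supp}\Lambda$. Let $\lambda$ be regular and let $f(\omega)=\lambda$. Since $\int\mu\,d\Lambda$ has full support, there are $\mu^{(n)}\in\operatorname{supp}\Lambda$ whose supports contain points tending to $\omega$. Any limit point $\mu^\omega$ of these measures lies in $\operatorname{supp}\Lambda$ and satisfies
$$\mu^\omega(f)=\lambda,\qquad\mu^\omega(a_\star)=a_\star(\omega).$$

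Every element of $\operatorname{supp}\Lambda$ is a limit of eigenvector profiles $\mu_i$, whose eigenvalues are $\mu_i(f)$. By Theorem 2(a), $\mu^\omega$ charges at least $m+1$ of the $2m$ preimages of $\lambda$. For two preimages $\omega$ and $\omega'$, the measures $\mu^\omega$ and $\mu^{\omega'}$ must then share an atom. Hence $a_\star(\omega)=a_\star(\omega')$.

*(b)* Write (4) as $a+\rho aSb=1$ and $b+\rho\alpha bS^Ta=1$ in $C(\mathbb T)^2$. At the solution, the derivative in the direction $(a\xi,b\zeta)$ is
$$\big(\xi+\rho aS(b\zeta),\ \zeta+\rho\alpha bS^T(a\xi)\big).$$
This differs from the identity by an operator of norm at most $\max(\|1-a\|_\infty,\|1-b\|_\infty)<1$. By the implicit function theorem, the solution is analytic at every $\rho\ge0$, and
$$\begin{aligned}a_\star&=1-\rho f+\rho^2(f^2+\alpha Sg)+O(\rho^3),\\ b_\star&=1-\rho\alpha g+\rho^2(\alpha^2g^2+\alpha S^Tf)+O(\rho^3).\end{aligned}\tag{13}$$
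Suppose that $Sg$ separates two preimages $\omega,\omega'$ of a regular level. Then $a_\star(\omega)-a_\star(\omega')$ is a nonzero analytic function of $\rho$, so it has finitely many zeros in each bounded interval. Now apply (a). The case of $S^Tf$ is symmetric.

*(c)* We have $G_{ij}=s(\mu_i,\mu_j')/M$, where the kernel (7) is continuous. Along the subsequence in (a), let $(a,b)$ be the continuous solution of (4) for this kernel and the measures $\Lambda,\Lambda'$. By uniform continuity of $s$, the pair
$$U\operatorname{diag}(a(\mu_i))U^H,\qquad V\operatorname{diag}(b(\mu'_j))V^H$$
has residuals of spectral norm $o(1)$ for the extracted model. Lemmas 1 and 2 give
$$\widehat{\mathcal I}/M\to\min_{a,b>0}\ \rho\alpha\iint s\,ab\,d\Lambda\,d\Lambda'+\alpha\int\chi(a)\,d\Lambda+\int\chi(b)\,d\Lambda'.\tag{14}$$
Nonresonance has not been used so far.

The kernel vanishes when $\mu(f)=0$ or $\mu'(g)=0$, so these profiles contribute nothing. Under nonresonance, Theorem 2(b) identifies (14) with $\widehat{\mathcal J}$ for every such subsequence. ∎

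## Appendix E: Proof of Theorem 4

By Lemma 2, it suffices to verify the hypothesis of Lemma 3. We do so for $\tilde\eta$ on one link. The argument for $\eta$ is symmetric.

*(a)* For the true channel, the hypothesis is (T3). Let $F$ be the DFT basis. If $a$ is a trigonometric polynomial, $T_N(a)$ differs from a circulant matrix in $O(1)$ entries. By (T1), $\mathcal P_FT_N(a)\simeq a$ for all $a\in L^2$. Thus (T3) also holds for the model with DFT bases.

*(b)* We first show that
$$\mathcal P_UT_N(a)\simeq\mathsf E_fa\tag{15}$$
for every $a\in L^2$ that is constant on $\{f=0\}$. By (T1), it is enough to consider a family with dense span. Let $\psi$ be continuous.

For $a=\psi(f)$, (15) follows from (T2), since $\psi(T_N(f))$ is diagonal in $U$.

For $a=\psi(f)f'$, we have $\mathsf E_fa=0$, because $\int\varphi(f)f'=0$ for all continuous $\varphi$. With $D=\operatorname{diag}(0,\dots,N-1)$,
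$$T_N(f')=i\,\big(DT_N(f)-T_N(f)D\big).$$
Hence $\mathcal P_UT_N(f')=0$, and (15) again follows from (T2).

To see that these functions have dense span, let $a$ be constant on $\{f=0\}$ and orthogonal to all of them. Then $\mathsf E_fa=\mathsf E_f(af')=0$. On almost every two-point level set, this reads
$$\frac{a(\omega_1)}{|f'(\omega_1)|}+\frac{a(\omega_2)}{|f'(\omega_2)|}=0,\qquad a(\omega_1)=a(\omega_2).$$
So $a=0$ there. Almost everywhere on $\{f=0\}$, we have $a=\mathsf E_fa=0$. This proves (15).

Let $b$ be bounded and vanish on $\{g=0\}$. The function $S\mathsf E_gb$ vanishes on $\{f=0\}$, so (T3) and two applications of (15) give
$$\mathcal P_U\tilde\eta\big(\mathcal P_VT_{M_k}(b)\big)\simeq\beta_k\mathsf E_fS\mathsf E_gb=\beta_k\widehat Sb.$$

It remains to treat bounded $b\ge0$ supported in $\{g=0\}$. The right side is then zero. The left side is positive semidefinite with bounded norm. By (2) and (T2), its trace is
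$$\tfrac{N_l}M\operatorname{tr}\big(T_{M_k}(b)T_{M_k}(g)\big)=o(M).$$
Hence the left side is $\simeq0$, and Lemma 3 applies with $s=\widehat S$. ∎
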